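# A Double Representer Theorem for Every Operator-Valued Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Double Representer Theorem of Laforgue, Lambert, Brogat-Motte and d'Alché-Buc turns kernel regression with Hilbert-valued outputs and a non-quadratic loss into a finite dimensional problem. It requires the kernel to preserve the span of the training outputs, which the integral operators of functional regression generally do not. We remove this requirement. For every operator-valued kernel and every rotation invariant convex loss, the estimator is obtained exactly from a convex-concave problem in $n^2+2n$ real variables, where $n$ is the sample size. For losses of the residual norm, $2n$ variables suffice. We then determine how many fixed output directions per training point are needed to reach accuracy $\delta$ at regularization level $\Lambda$, simultaneously for a class of losses containing the Huber and $\epsilon$-insensitive ones. The answer is $\delta^{-\Theta(1/\sqrt\Lambda)}$ for general bounded kernels, and asymptotically $\pi^{-2}\log(1/\Lambda)\log(1/\delta)$ for separable kernels. No compactness is assumed.

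## 1. Introduction

Operator-Valued Kernels (OVKs) make it possible to learn functions with values in a Hilbert space $\mathcal Y$ (Micchelli & Pontil, 2005). They are used for functional regression (Kadri et al., 2016) and structured prediction (Brouard et al., 2016). The classical representer theorem describes the estimator by $n$ coefficients in $\mathcal Y$. When $\mathcal Y$ is infinite dimensional, so is the search for these coefficients, and robust losses offer no closed form.

Sangnier et al. (2017) treated $\epsilon$-insensitive losses by duality for finite dimensional outputs. Laforgue et al. (2020) reached infinite dimensional outputs with their *Double Representer Theorem*: the coefficients are linear combinations of the training outputs, which leaves $n^2$ real unknowns. Their key hypothesis is that the operators $\mathcal K(x_i,x_j)$ map the span of the outputs into itself. This holds for multiples of the identity and for kernels built from the outputs, but seldom for a kernel chosen before seeing the data. Without it, they truncate the spectrum of a compact separable kernel, while Lambert et al. (2022) use splines or approximate eigenvectors. These methods replace the learning problem by a different one, and they apply only to separable kernels.

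We show that the invariance hypothesis can be dropped. If the loss does not distinguish between directions orthogonal to the outputs, these directions affect the dual problem only through a Schur complement with $n$ scalar parameters. This gives an exact theorem for all kernels, which contains the earlier one as a special case. Its expansion has an extra term, nonlinear in the new parameters, and we prove that this term cannot be omitted.

One may prefer to keep a linear expansion on a fixed finite dictionary, at the price of a small error. We construct such dictionaries for all bounded kernels, with size linear in $n$, and prove matching lower bounds. Separable and general kernels turn out to behave very differently.

Section 2 contains the exact theorem and the dictionary bounds. Section 3 specializes them to robust losses. Section 4 discusses functional regression and the origin of the techniques. All proofs are in the Appendix.

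## 2. Learning in vv-RKHSs

We first recall the dual problem and the known reduction. Let $\mathcal Y$ be a real Hilbert space. An OVK on a set $\mathcal X$ assigns to each pair $(x,x')$ a bounded operator $\mathcal K(x,x')$ on $\mathcal Y$, in such a way that all block matrices $[\mathcal K(x_i,x_j)]$ are self-adjoint and positive semi-definite. Its vector-valued Reproducing Kernel Hilbert Space (vv-RKHS) is denoted $\mathcal H_{\mathcal K}$. Given a sample $(x_i,y_i)_{i\le n}$, continuous convex losses $\ell_i:\mathcal Y\to\mathbb R$ and $\Lambda>0$, let $\hat h$ be the unique solution of

$$\min_{h\in\mathcal H_{\mathcal K}}\ \frac1n\sum_{i=1}^n\ell_i(h(x_i))+\frac\Lambda2\|h\|_{\mathcal H_{\mathcal K}}^2. \tag{1}$$

**Notation.** We write $\mathsf Y=\operatorname{span}(y_1,\dots,y_n)$ and $\mathcal K_{ij}=\mathcal K(x_i,x_j)$. The operator $G=\frac1{\Lambda n}[\mathcal K_{ij}]$ acts on $\mathcal Y^n$. For $\alpha\in\mathcal Y^n$, set $h_\alpha=\frac1{\Lambda n}\sum_i\mathcal K(\cdot,x_i)\alpha_i$, so that

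$$(h_\alpha(x_i))_{i\le n}=G\alpha,\qquad \Lambda n\|h_\alpha\|^2_{\mathcal H_{\mathcal K}}=\langle\alpha,G\alpha\rangle .$$

Real $n\times n$ matrices act blockwise on $\mathcal Y^n$. The Fenchel-Legendre transform of $f$ is $f^\star$.

The following is an instance of Fenchel-Rockafellar duality (Bauschke & Combettes, 2011).

**Theorem 1** (see Brouard et al., 2016). *The function*

$$\mathcal D(\alpha)=\sum_{i=1}^n\ell_i^\star(-\alpha_i)+\frac12\langle\alpha,G\alpha\rangle \tag{2}$$

*attains its minimum on $\mathcal Y^n$. Every minimizer $\hat\alpha$ satisfies $\hat h=h_{\hat\alpha}$ and $-\hat\alpha_i\in\partial\ell_i(\hat h(x_i))$ for all $i$.*

**Theorem 2** (Laforgue et al., 2020, Theorem 4). *Suppose that*

- *(L) $\ell_i^\star(a)\le\ell_i^\star(a+c)$ for all $i$, $a\in\mathsf Y$ and $c\in\mathsf Y^\perp$;*
- *(K) $\mathcal K_{ij}\mathsf Y\subset\mathsf Y$ for all $i,j$.*

*Then $\hat h=h_a$, where $a=(\sum_j\omega_{ij}y_j)_{i\le n}$ minimizes $\mathcal D$ over $\mathsf Y^n$.*

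Laforgue et al. also ask that $\ell_i^\star$ be computable on $\mathsf Y$ from the Gram matrix of the outputs. This plays no role in the reduction, and holds in all our examples.

### 2.1. The Double Representer Theorem without Invariance

We replace (L) and (K) by one weaker condition.

**Assumption 1.** There is a closed subspace $\mathsf Z\supset\mathsf Y$, invariant under all $\mathcal K_{ij}$, with the following property. Put $\mathsf F=\mathsf Z\cap\mathsf Y^\perp$. For all $i$, $a\in\mathsf Y$, $b\in\mathsf F$ and $c\in\mathsf Z^\perp$, the value $\ell_i^\star(a+b)$ depends on $b$ only through $\|b\|$, and $\ell_i^\star(a+b)\le\ell_i^\star(a+b+c)$.

For $\mathsf Z=\mathsf Y$, this is exactly (L) and (K). For $\mathsf Z=\mathcal Y$, **nothing is required of the kernel**, and Proposition 1 below shows that the usual losses qualify.

Fix a unit vector $e\in\mathsf F$, or $e=0$ if $\mathsf F=\{0\}$. For $a\in\mathsf Y$ and $\sigma\ge0$, let $L_i(a,\sigma)=\ell_i^\star(-a-\sigma e)$. For $d\in[0,\infty]^n$, define a symmetric operator $M(d)$ on the finite dimensional space $\mathsf Y^n$ by

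$$\langle a,M(d)a\rangle=\inf_{b\in\mathsf F^n}\ \langle a+b,G(a+b)\rangle+\sum_i d_i\|b_i\|^2,$$

where $d_i=\infty$ forces $b_i=0$. Let $G_{00},G_{01},G_{10},G_{11}$ be the blocks of $G$ on $\mathsf Y^n\oplus\mathsf F^n$. When all $d_i$ are positive, $M(d)$ is the Schur complement

$$M(d)=G_{00}-G_{01}\big(G_{11}+\operatorname{diag}(d)\big)^{-1}G_{10}.$$

Here and below, such an inverse is taken on the indices with $d_i<\infty$ and extended by zero. Quotients $\rho/\sigma$ are entrywise, and equal $\infty$ wherever $\sigma_i=0$.

**Theorem 3.** *Under Assumption 1, consider*

$$\min_{(a,\sigma)}\ \max_{\rho\in\mathbb R_+^n}\ \ \sum_{i=1}^nL_i(a_i,\sigma_i)+\frac12\langle a,M(\rho/\sigma)a\rangle-\frac12\langle\rho,\sigma\rangle, \tag{3}$$

*where $(a,\sigma)$ ranges over the points of $\mathsf Y^n\times\mathbb R_+^n$ at which the first sum is finite. The objective is convex in $(a,\sigma)$, concave in $\rho$, and has a saddle point with value $\min\mathcal D$. For every saddle point $(a,\sigma;\rho)$, writing $a_i=\sum_j\omega_{ij}y_j$, one has*

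$$\hat h=\frac1{\Lambda n}\sum_{i=1}^n\mathcal K(\cdot,x_i)\Big(\sum_{j=1}^n\omega_{ij}y_j+b_i\Big), \tag{4}$$

*where $b\in\mathsf F^n$ is any solution of the following linear system, which is solvable:*

$$b_i=0\ \text{ if }\sigma_i=0,\qquad (G_{10}a+G_{11}b)_i+\frac{\rho_i}{\sigma_i}b_i=0\ \text{ if }\sigma_i>0. \tag{5}$$

See Appendix A.1 for the proof. If $\mathsf Z=\mathsf Y$, then $b=0$ and the objective is $\mathcal D(a)-\frac12\langle\rho,\sigma\rangle$, so Theorem 2 is recovered.

**Remark 1.** The matrix $G_{00}$ encodes the tensor $\langle y_k,\mathcal K_{ij}y_l\rangle$ used by Laforgue et al., and $M(d)$ has the same size. Evaluating $M(d)$ requires solving linear equations of ridge type. Every exact method must solve such equations, since for the square loss $\hat\alpha=(I+G)^{-1}y$. Section 2.2 shows how to avoid them when an error is tolerated.

**Proposition 1.** *Call a loss rotation invariant if it is unchanged by every orthogonal map of $\mathcal Y$ that fixes $\mathsf Y$ pointwise. Such losses satisfy Assumption 1 for every OVK. They include $f(\langle u,z\rangle)$ and $f(\|u-z\|)$ for $z\in\mathsf Y$. Rotation invariance is preserved by sums, infimal convolutions and translations by elements of $\mathsf Y$.*

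This covers all the continuous convex losses written out in Proposition 1 of Laforgue et al. (2020). The next result shows that neither the term $b$ nor the stronger condition on the loss can simply be dropped.

**Proposition 2.** *(i) Let $G$ be injective. If $\hat h\in\{h_a:a\in\mathsf Y^n\}$ for all losses $\ell_i(u)=\frac12\|u-z_i\|^2$ with $z_i\in\mathsf Y$, then (K) holds.*

*(ii) There are a kernel and a sample for which the estimators given by losses satisfying (L) are not contained in the image of any continuous map $\mathbb R^k\to\mathcal H_{\mathcal K}$, for any $k$.*

### 2.2. Approximating the Dual Problem on a Fixed Dictionary

In Theorem 2, one subspace serves all losses. We now ask how much $\mathsf Y$ must be enlarged to retain this property approximately when (K) fails.

**Assumption 2.** For all $i$, $\|\mathcal K_{ii}\|_{\rm op}\le1$ and $\|y_i\|\le1$.

**Assumption 3.** For all $i$ and $u\in\mathcal Y$, every element of $\partial\ell_i(u)$ has the form $wu-cy_i$ with $w\in[0,1]$ and $c\in[-1,1]$.

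The constants are normalizations. Assumption 3 holds for the square loss, for the hinge and logistic losses of $\langle u,y_i\rangle$, and for the robust losses of Section 3. It is stable under sample weights in $[0,1]$.

For a finite dimensional subspace $V\supset\mathsf Y$, let $\hat h_V=h_\alpha$, where $\alpha$ minimizes $\mathcal D$ over $V^n$. This is the convex problem of Theorem 2, with a basis of $V$ in place of the outputs.

**Definition 1.** The subspace $V$ is a *$\delta$-dictionary* if $\|\hat h_V-\hat h\|_{\mathcal H_{\mathcal K}}\le\delta$ for all losses satisfying Assumption 3. Let $N(\Lambda,\delta)$ be the least integer $N$ such that, for every $n$ and $\mathcal Y$, every kernel and sample satisfying Assumption 2 admit a $\delta$-dictionary of dimension at most $nN$. Define $N_{\rm sep}(\Lambda,\delta)$ in the same way for separable kernels $\mathcal K(x,x')=k(x,x')A$, with $k$ a scalar kernel and $A$ bounded and positive semi-definite.

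Under (K), one direction per training point gives $\delta=0$. In general, the products of $k$ kernel blocks applied to the outputs span a space whose dimension can grow like a power of $n$ increasing with $k$. It is therefore not obvious that $N(\Lambda,\delta)$ is finite. We show that a random selection of these products suffices.

**Theorem 4.** *There are universal constants $c_0,C_0>0$ such that, for $0<\delta\le\Lambda\le10^{-4}$,*

$$\delta^{-c_0/\sqrt\Lambda}\ \le\ N(\Lambda,\delta)\ \le\ \delta^{-C_0/\sqrt\Lambda}. \tag{6}$$

*More precisely, the following hold for $0<\Lambda\le1/2$.*

*(i) Let Assumption 2 hold, let $\delta,\eta\in(0,1)$, and set*

$$\theta=3+2\sqrt2,\qquad m=\Big\lceil\frac{\log(6/(\Lambda^2\delta))}{\sqrt\Lambda\,\log\theta}\Big\rceil,\qquad S=\lceil m\theta^{4m}/\eta\rceil .$$

*Draw $S$ sequences $(j_0,\dots,j_{m-1})$ independently and uniformly from $\{1,\dots,n\}^m$. Let $V$ be spanned by $\mathsf Y$ and, for each sequence, the vectors*

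$$\mathcal K_{ij_k}\mathcal K_{j_kj_{k-1}}\cdots\mathcal K_{j_1j_0}\,y_{j_0},\qquad i\le n,\quad 0\le k<m.$$

*Then $\dim V\le n(1+mS)$, and $V$ is a $\delta$-dictionary with probability at least $1-\eta$.*

*(ii) For each integer $p\ge1$, there are a kernel and a sample of size $n=4p+1$ satisfying Assumption 2 with the following property. For every subspace $V$ with $n\dim V\le4^p/2$, some square loss with sample weights in $\{0,1\}$ gives*

$$\inf_{\alpha\in V^n}\|h_\alpha-\hat h\|_{\mathcal H_{\mathcal K}}>\sqrt\Lambda\,e^{-7(p+1)\sqrt\Lambda}.$$

Separable kernels need far fewer directions, whatever the spectrum of $A$.

**Theorem 5.** *For $0<\delta\le\Lambda\le1/2$,*

$$\frac1{\pi^2}\log\frac1\Lambda\,\log\frac\Lambda\delta\ \le\ N_{\rm sep}(\Lambda,\delta)\ \le\ 2+\frac1{\pi^2}\log\frac{24}\Lambda\,\log\frac6{\Lambda^2\delta}. \tag{7}$$

*The dictionary giving the upper bound is obtained by applying fixed rational functions of $A/\|A\|_{\rm op}$ to the outputs. It does not depend on $k$ or on the inputs. The lower bound also holds for each fixed sample size $n$, with $n\delta$ in place of $\delta$.*

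The ratio of the two sides of (7) tends to $1$ when $\Lambda\to0$ and $\log\delta/\log\Lambda\to\infty$.

**Remark 2.** Both lower bounds apply to the best expansion with coefficients in $V$, however it is computed. They concern subspaces chosen before the loss. Theorem 3 escapes them because its term $b$ varies with $\rho/\sigma$.

## 3. Application to Robust Losses

Let $\ell_i(u)=f_i(\|u-y_i\|)$ with $f_i:\mathbb R_+\to\mathbb R$ convex and nondecreasing. Write $f_i^\star(\sigma)=\sup_{t\ge0}(\sigma t-f_i(t))$ and $y=(y_i)_{i\le n}$. For these losses the matrix $(\omega_{ij})$ can be eliminated too.

### 3.1. Exact Resolution with $2n$ Variables

**Theorem 6.** *For every OVK, the objective of*

$$\min_{\sigma\in\mathbb R_+^n}\ \max_{\rho\in\mathbb R_+^n}\ \ \sum_{i=1}^nf_i^\star(\sigma_i)-\frac12\langle\rho,\sigma\rangle-\frac12\big\langle y,(G+\operatorname{diag}(\rho/\sigma))^{-1}y\big\rangle, \tag{8}$$

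*restricted to $\sum_if_i^\star(\sigma_i)<\infty$, is convex-concave and has a saddle point. At every saddle point, the system*

$$\alpha_i=0\ \text{ if }\sigma_i=0,\qquad (G\alpha)_i+\frac{\rho_i}{\sigma_i}\alpha_i=y_i\ \text{ if }\sigma_i>0$$

*is solvable, and each solution gives $\hat h=h_\alpha$. If all $f_i$ have right derivative $0$ at $0$, then all $\rho_i/\sigma_i$ are positive at a saddle point, and $\alpha=(G+\operatorname{diag}(\rho/\sigma))^{-1}y$.*

When $d=\rho/\sigma$ has a zero entry, the last inner product in (8) stands for $\sup_\alpha\{2\langle y,\alpha\rangle-\langle\alpha,G\alpha\rangle-\sum_id_i\|\alpha_i\|^2\}$, which may be $+\infty$.

The three losses studied by Laforgue et al. all satisfy $f'(0)=0$:

| Loss | $f(t)$ | $f^\star(\sigma)$ | Range of $\sigma$ |
|---|---|---|---|
| $\epsilon$-Ridge | $\frac12(t-\epsilon)_+^2$ | $\frac12\sigma^2+\epsilon\sigma$ | $[0,\infty)$ |
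| $\kappa$-Huber | $\frac12t^2-\frac12(t-\kappa)_+^2$ | $\frac12\sigma^2$ | $[0,\kappa]$ |
| $\epsilon$-SVR, $\epsilon>0$ | $(t-\epsilon)_+$ | $\epsilon\sigma$ | $[0,1]$ |

Theorem 6 reduces the number of unknowns even when (K) holds. For $\mathcal K=k\,I$, with input and output Gram matrices $K^X$ and $K^Y$, the last inner product in (8) equals $\operatorname{Tr}(\Omega K^Y)$, where

$$\Omega=\big(K^X/(\Lambda n)+\operatorname{diag}(\rho/\sigma)\big)^{-1}.$$

At a saddle point, this matrix supplies the $n^2$ coefficients of Theorem 2.

### 3.2. Approximate Resolution

Suppose that all subgradients of $f_i$ at $t$ are at most $t$, for every $t\ge0$. Then each subgradient of $\ell_i$ at $u$ equals $w(u-y_i)$ with $w\in[0,1]$, so Assumption 3 holds. Hence a single dictionary from Theorem 4 or 5 serves the $\epsilon$-Ridge and Huber losses for all $\epsilon$, all $\kappa$ and all sample weights in $[0,1]$.

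For the $\epsilon$-SVR, subgradients at $t$ are at most $t/\epsilon$. Multiplying (1) by $\epsilon$ shows that the same constructions apply with $\epsilon\Lambda$ in place of $\Lambda$, although this loss is not smooth.

## 4. Applications and Discussion

### 4.1. Function-to-Function Regression

Take $\mathcal Y=L^2[\Theta,\mu]$ and $\mathcal K=k\,A$, with $A$ an integral operator. Suppose that $\rho/\sigma$ has positive entries, and let $W$ be the diagonal matrix of their inverses. Diagonalize $W^{1/2}K^XW^{1/2}/(\Lambda n)=\sum_lt_lo_lo_l^\top$, and put $z_l=\sum_i(W^{1/2}o_l)_i\,y_i$. The last inner product in (8) is then

$$\sum_{l=1}^n\langle z_l,(I+t_lA)^{-1}z_l\rangle .$$

Each evaluation of the exact objective thus amounts to $n$ Fredholm equations of the second kind. Alternatively, Theorem 5 gives a basis that is computed once and comes with a guaranteed error. The leading eigenvectors of $A$ give no guarantee uniform over kernels: the outputs may lie in a discarded eigenspace whose eigenvalue is almost as large as those retained.

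### 4.2. Related Work

The variables $\rho$ and $\sigma$ come from the quadratic variational form of a norm. This device underlies half-quadratic and reweighted least squares methods (Geman & Reynolds, 1992; Bach et al., 2012; Poon & Peyré, 2023), including solvers for multi-output SVR (Sánchez-Fernández et al., 2004). In particular, it is a classical observation that robust estimators solve weighted ridge equations. Theorems 3 and 6 use the device to remove an infinite dimensional block from the dual while keeping convexity, including for nonsmooth losses and degenerate weights. El Ahmad et al. (2024) reduce the output dimension by sketching, for the square loss and $\mathcal K=k\,I$, a setting in which (K) holds.

Definition 1 is close to the Kolmogorov width of a parametric equation. The power series bounds of Bachmayr & Cohen (2017) use $\binom{m+d}{d}$ terms at degree $m$ with $d$ parameters, and here $d$ is of order $n$. The dimension-free rates surveyed by Cohen & DeVore (2015) require parameters of decaying influence, whereas all training points play the same role in (1).

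The proof of Theorem 4(i) combines Chebyshev approximation with two known ideas: random paths for matrix inversion (Forsythe & Leibler, 1950), and sampled features that approximately span a whole function class (Bach, 2017). Low-rank bounds independent of the number of summands also appear in quantum dynamics (Kim et al., 2025). The example in Theorem 4(ii) is inspired by the learning graphs of Belovs (2012).

The dictionary of Theorem 5 is a rational Krylov space with Zolotarev poles. Its rate is known for linear problems (Druskin et al., 2009; Beckermann & Townsend, 2017). Our contribution there is the transfer to the nonlinear problem (2), uniformly in the loss, together with the lower bound in this setting.

## 5. Conclusion

The Double Representer Theorem does not need the kernel to preserve the span of the outputs. For rotation invariant losses, $2n$ additional scalars give an exact statement for every OVK. Linear expansions survive approximately, with a number of directions per training point that is independent of $n$. We have determined this number up to a constant factor in the exponent for general kernels, and with its leading constant for separable ones. The best constants in (6) remain open, as does the optimal size for sums of a fixed number of separable kernels.

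## A. Technical Proofs

### A.1. Proof of Theorem 3

We prove a lemma that also yields Theorem 6. Let $\mathsf Z=\mathsf E\oplus\mathsf F$ be an orthogonal sum of Hilbert spaces. Let $G$ be a bounded, self-adjoint, positive semi-definite operator on $\mathsf Z^n$, let $z\in\mathsf Z^n$, and put $Q(\alpha)=\frac12\langle\alpha,G\alpha\rangle-\langle z,\alpha\rangle$. Let $L_i:\mathsf E\times\mathbb R_+\to\mathbb R\cup\{+\infty\}$ be convex, and nondecreasing in the second argument. Suppose that

$$J(a+b)=\sum_iL_i(a_i,\|b_i\|)+Q(a+b),\qquad a\in\mathsf E^n,\ b\in\mathsf F^n,$$

attains a finite minimum $J_*$. Let $\mathsf F_\sigma=\{b\in\mathsf F^n:b_i=0\text{ whenever }\sigma_i=0\}$. For $\sum_iL_i(a_i,\sigma_i)<\infty$, $b\in\mathsf F_\sigma$ and $\rho\in\mathbb R_+^n$, define

$$\Gamma(a,\sigma,b;\rho)=\sum_iL_i(a_i,\sigma_i)+Q(a+b)+\frac12\sum_{i:\sigma_i>0}\rho_i\Big(\frac{\|b_i\|^2}{\sigma_i}-\sigma_i\Big),$$

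and let $\Phi(a,\sigma;\rho)=\inf_{b\in\mathsf F_\sigma}\Gamma(a,\sigma,b;\rho)\in[-\infty,\infty)$.

**Lemma 1.** *The function $\Phi$ is convex in $(a,\sigma)$, concave in $\rho$, and has a saddle point with value $J_*$. At every saddle point $(a,\sigma;\rho)$, the infimum is attained at some $b^\circ$ such that $a+b^\circ$ minimizes $J$, $\|b_i^\circ\|\le\sigma_i$, and $L_i(a_i,\|b_i^\circ\|)=L_i(a_i,\sigma_i)$ for all $i$. Any other $b$ attaining it satisfies $Gb=Gb^\circ$.*

*Proof.* **Convexity.** The set $\{(\sigma,b):b\in\mathsf F_\sigma\}$ is convex. The perspective $\|b_i\|^2/\sigma_i$, extended by $0$ at $(0,0)$, is convex on it. So $\Gamma$ is jointly convex in $(a,\sigma,b)$ and affine in $\rho$. Taking the infimum in $b$ gives the first claim.

**Existence.** Let $\hat\alpha=\hat a+\hat b$ minimize $J$. Write $\nabla Q(\hat\alpha)=p+q$ with $p\in\mathsf E^n$ and $q\in\mathsf F^n$. Set $\hat\sigma_i=\|\hat b_i\|$ and $\hat\rho_i=\|q_i\|$. The first order condition in the $i$-th block says that, for all $a_i\in\mathsf E$ and $b_i\in\mathsf F$,

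$$L_i(a_i,\|b_i\|)\ge L_i(\hat a_i,\hat\sigma_i)-\langle p_i,a_i-\hat a_i\rangle-\langle q_i,b_i-\hat b_i\rangle .$$

Given $\sigma_i\ge0$, take $b_i=-\sigma_iq_i/\hat\rho_i$ if $q_i\ne0$. If $q_i=0$, take $b_i=0$ and use monotonicity. In both cases,

$$L_i(a_i,\sigma_i)\ge L_i(\hat a_i,\hat\sigma_i)-\langle p_i,a_i-\hat a_i\rangle+\hat\rho_i\sigma_i+\langle q_i,\hat b_i\rangle .$$

Sum over $i$, and add $Q(a+b)\ge Q(\hat\alpha)+\langle p,a-\hat a\rangle+\langle q,b-\hat b\rangle$. For every $b\in\mathsf F_\sigma$ this gives

$$\Gamma(a,\sigma,b;\hat\rho)\ge J_*+\sum_{i:\sigma_i>0}\Big[\frac{\hat\rho_i}2\Big(\frac{\|b_i\|^2}{\sigma_i}+\sigma_i\Big)+\langle q_i,b_i\rangle\Big]\ge J_*,$$

because each bracket is at least $\|q_i\|\|b_i\|+\langle q_i,b_i\rangle\ge0$. On the other hand, $\Gamma(\hat a,\hat\sigma,\hat b;\rho)=J_*$ for all $\rho$. Hence $\Phi(\hat a,\hat\sigma;\rho)\le J_*\le\Phi(a,\sigma;\hat\rho)$ for all arguments, and $(\hat a,\hat\sigma;\hat\rho)$ is a saddle point with value $J_*$.

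**Recovery.** Let $(a,\sigma;\rho)$ be any saddle point. All saddle points have the same value, here $J_*$. By weak compactness, $Q(a+\cdot)$ has a minimizer $b^\circ$ on $\{b\in\mathsf F^n:\|b_i\|\le\sigma_i\text{ for all }i\}$.

Suppose $\sigma_i>0$. The normal cone of a ball consists of nonnegative multiples of the point, so the $\mathsf F$-component of $\nabla Q(a+b^\circ)_i$ equals $-d_ib_i^\circ$. Here $d_i\ge0$, and $d_i=0$ unless $\|b_i^\circ\|=\sigma_i$. Put $\rho_i'=d_i\sigma_i$ for these indices and $\rho_i'=0$ for the others.

Then $b^\circ$ is a critical point, hence a minimizer, of $\Gamma(a,\sigma,\cdot\,;\rho')$ on $\mathsf F_\sigma$. The last sum in $\Gamma$ vanishes there. Therefore

$$J_*\le J(a+b^\circ)\le\sum_iL_i(a_i,\sigma_i)+Q(a+b^\circ)=\Phi(a,\sigma;\rho')\le\Phi(a,\sigma;\rho)=J_*.$$

Equality holds throughout, which gives the stated properties of $b^\circ$. Since $\|b_i^\circ\|\le\sigma_i$, we also get $\Gamma(a,\sigma,b^\circ;\rho)\le J_*$, so $b^\circ$ attains the infimum.

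If $b$ attains it too, then $\Gamma$ is constant on the segment from $b^\circ$ to $b$. Its second derivative along that segment is at least $\langle b-b^\circ,G(b-b^\circ)\rangle$, which must therefore vanish. Thus $Gb=Gb^\circ$. ∎

Now let Assumption 1 hold. The self-adjoint operator $G$ preserves $\mathsf Z^n$, so it commutes with the orthogonal projection onto $\mathsf Z^n$. This projection therefore increases neither term of (2), and the minimum of $\mathcal D$ is attained in $\mathsf Z^n$.

Each $L_i$ is convex. It is nondecreasing in $\sigma\ge0$ because $\sigma\mapsto\ell_i^\star(-a-\sigma e)$ is even and convex. Apply Lemma 1 with $\mathsf E=\mathsf Y$ and $z=0$. Then $J$ is the restriction of $\mathcal D$ to $\mathsf Z^n$, and $\Phi$ is the objective of (3). System (5) is the first order condition for the infimum over $b$. It is thus solvable, and each solution satisfies $h_{a+b}=h_{a+b^\circ}=\hat h$ by Theorem 1. ∎

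### A.2. Proof of Proposition 1

If $U$ is orthogonal and $\ell\circ U=\ell$, then $\ell^\star\circ U=\ell^\star$. Two distinct vectors $b,b'\in\mathsf Y^\perp$ of equal norm are exchanged by the reflection along $b-b'$, which fixes $\mathsf Y$ pointwise. So Assumption 1 holds with $\mathsf Z=\mathcal Y$. The examples and the stability properties follow by the change of variable $u\mapsto Uu$. ∎

### A.3. Proof of Proposition 2

We first note that, for any orthogonal projection $P$,

$$\ell\circ P\le\ell\quad\Longrightarrow\quad\ell^\star\circ P\le\ell^\star. \tag{9}$$

Indeed, $\langle P\alpha,u\rangle-\ell(u)\le\langle\alpha,Pu\rangle-\ell(Pu)\le\ell^\star(\alpha)$ for all $u$.

(i) The dual solution is $(I+G)^{-1}z$, and $\alpha\mapsto h_\alpha$ is injective. By hypothesis, $(I+G)^{-1}$ then maps $\mathsf Y^n$ into itself. This restriction is injective, hence onto, since $\mathsf Y^n$ is finite dimensional. So $G\mathsf Y^n\subset\mathsf Y^n$, which is (K).

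(ii) Let $\mathcal Y$ have orthonormal basis $(e_k)_{k\ge0}$. Take $n=\Lambda=1$, $y_1=e_0$, and the constant kernel $I+(e_0+e_1)\otimes(e_0+e_1)$. For a unit vector $v$ orthogonal to $e_0$ and $e_1$, let

$$\ell(u)=\tfrac12(\langle u,e_0\rangle-1)^2+\tfrac12\langle u,e_1+v\rangle^2 .$$

Condition (L) follows from (9). The vector $u=(7e_0+2e_1-v)/11$ satisfies $-\nabla\ell(u)=(4e_0-e_1-v)/11$ and $u=-G\nabla\ell(u)$. This is the optimality condition for (1), so $\hat h(x_1)=u$.

As $v$ varies, these values fill a sphere in an infinite dimensional affine subspace. Compact subsets of that sphere have empty relative interior. By Baire's theorem, it is not covered by countably many compact sets, whereas a continuous image of $\mathbb R^k$ is. ∎

### A.4. An Error Bound for the Restricted Dual

Let Assumptions 2 and 3 hold, and let $\Lambda\le1/2$. Write $B_i:\mathcal Y\to\mathcal H_{\mathcal K}$ for the map $u\mapsto\mathcal K(\cdot,x_i)u$. Then $B_i^*h=h(x_i)$, $B_i^*B_j=\mathcal K_{ij}$ and $\|B_i\|\le1$. By Cauchy-Schwarz, $\|G\|\le1/\Lambda$. Put $\hat u=(\hat h(x_i))_i=G\hat\alpha$. Theorem 1 and Assumption 3 give

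$$\hat\alpha_i=c_iy_i-w_i\hat u_i,\qquad w_i\in[0,1],\quad|c_i|\le1. \tag{10}$$

**Lemma 2.** *For every finite dimensional $V\supset\mathsf Y$, the estimator $\hat h_V$ is well defined, and*

$$\|\hat h_V-\hat h\|_{\mathcal H_{\mathcal K}}\le\frac{\sqrt2}{\Lambda\sqrt n}\operatorname{dist}(\hat u,V^n).$$

*Proof.* Let $P$ be the orthogonal projection onto $V$. By Assumption 3, the subgradients of $\ell_i$ at $Pu$ lie in $V$. Hence $\ell_i(u)\ge\ell_i(Pu)$, and (9) applies.

On $V^n$, the function $\mathcal D$ is lower semicontinuous and finite at $P\hat\alpha$. It is coercive because each $\ell_i$ is bounded near $0$. It therefore has a minimizer $\alpha_V$. Its quadratic term is strictly convex in $h_\alpha$, so $h_{\alpha_V}$ is unique.

Let $R=\operatorname{dist}(\hat u,V^n)$ and $\beta=\hat\alpha-P\hat\alpha$. By (10), $\beta_i=-w_i(I-P)\hat u_i$. Using (9),

$$\mathcal D(\alpha_V)-\mathcal D(\hat\alpha)\le\mathcal D(P\hat\alpha)-\mathcal D(\hat\alpha)\le-\langle\beta,\hat u\rangle+\tfrac12\langle\beta,G\beta\rangle\le\Big(1+\frac1{2\Lambda}\Big)R^2\le\frac{R^2}\Lambda .$$

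The first order condition at $\hat\alpha$ gives

$$\mathcal D(\alpha_V)-\mathcal D(\hat\alpha)\ge\tfrac12\langle\alpha_V-\hat\alpha,G(\alpha_V-\hat\alpha)\rangle=\tfrac{\Lambda n}2\|\hat h_V-\hat h\|_{\mathcal H_{\mathcal K}}^2 .$$

The two inequalities prove the lemma. ∎

### A.5. Proof of Theorem 4

#### A.5.1. The upper bound (i)

**A linear equation.** By (10), $(\Lambda I+C)\hat h=g$, where

$$C=\frac1n\sum_iw_iB_iB_i^*,\qquad g=\frac1n\sum_ic_iB_iy_i .$$

We have $0\preceq C\preceq I$ and $\|g\|\le1$, so $\|\hat h\|\le1/\Lambda$.

**Polynomial approximation.** Let $T_m$ be the Chebyshev polynomial of degree $m$. Define

$$\tau=T_m(1+2\Lambda),\qquad R(t)=\frac{T_m(1-2t)}\tau,\qquad q(t)=\frac{1-R(t)}{\Lambda+t}=\sum_{k<m}q_kt^k .$$

The function $q$ is a polynomial because $R(-\Lambda)=1$. Since $|R|\le1/\tau$ on $[0,1]$,

$$\|\hat h-q(C)g\|=\|R(C)\hat h\|\le\frac1{\Lambda\tau}. \tag{11}$$

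All roots of $R$ are positive and $R(0)>0$. Thus $R(t)=\sum_jr_j(-t)^j$ with $r_j\ge0$. It follows that $q(t)=\sum_jr_j\sum_{k<j}\Lambda^{j-1-k}(-t)^k$, and so

$$\sum_k|q_k|\le\frac{R(-1)}{1-\Lambda}\le\frac{2T_m(3)}\tau\le\frac{2\theta^m}\tau. \tag{12}$$

Moreover, $\operatorname{arsinh}$ is concave on $[0,1]$ and $2\operatorname{arsinh}1=\log\theta$. Hence

$$\tau=\cosh\big(2m\operatorname{arsinh}\sqrt\Lambda\big)\ge\tfrac12\theta^{m\sqrt\Lambda}\ge\frac3{\Lambda^2\delta}. \tag{13}$$

**Sampling.** For a uniform sequence $(j_0,\dots,j_{m-1})$, let $v_0=B_{j_0}y_{j_0}$ and $v_k=B_{j_k}B_{j_k}^*v_{k-1}$. Then $\|v_k\|\le1$ and

$$C^kg=\mathbb E\,[c_{j_0}w_{j_1}\cdots w_{j_k}\,v_k]. \tag{14}$$

The loss enters (14) only through a scalar factor of modulus at most one.

Let $\Sigma_k=\mathbb E[v_k\otimes v_k]$, and let $\widehat\Sigma_k$ be its empirical version over the $S$ sequences. Put $\Delta^2=\sum_{k<m}\|\Sigma_k-\widehat\Sigma_k\|_{\rm HS}^2$. By independence, $\mathbb E\Delta^2\le m/S$. Markov's inequality gives $\Delta\le\theta^{-2m}$ with probability at least $1-\eta$. This event does not involve the loss, and we now work on it.

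Let $U\subset\mathcal H_{\mathcal K}$ be the span of all sampled $v_k$. For a unit vector $\xi\perp U$ we have $\widehat\Sigma_k\xi=0$. By (14) and Cauchy-Schwarz,

$$|\langle\xi,C^kg\rangle|^2\le\langle\xi,\Sigma_k\xi\rangle=\langle\xi,(\Sigma_k-\widehat\Sigma_k)\xi\rangle\le\theta^{-2m}.$$

So $\operatorname{dist}(C^kg,U)\le\theta^{-m}$. Together with (11) and (12), this yields

$$\operatorname{dist}(\hat h,U)\le\frac1{\Lambda\tau}+\frac2\tau\le\frac2{\Lambda\tau}.$$

By construction $B_i^*U\subset V$, so $\operatorname{dist}(\hat u_i,V)\le2/(\Lambda\tau)$ for all $i$. Lemma 2 and (13) give $\|\hat h_V-\hat h\|\le2\sqrt2/(\Lambda^2\tau)\le\delta$. ∎

#### A.5.2. The lower bound (ii)

We construct $4^p$ subsamples. The estimator of each has a sizeable coordinate on which all the other estimators vanish.

**The kernel.** Let $\mathcal Y$ have an orthonormal basis $(e_s)$ indexed by the words $s\in\{*,1,2,3,4\}^p$. The *level* of a word is its number of letters other than $*$. Let $o$ be the word of level $0$. The inputs are the $n=4p+1$ points of

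$$\mathcal X=\{0\}\cup\big(\{1,\dots,p\}\times\{1,2,3,4\}\big).$$

Suppose that $s$ has level $k$ and $s_j=*$. Let $s'$ be obtained by writing the letter $l$ at position $j$, and put

$$g_{s,j,l}=\sqrt{\frac{k+1}{p+1}}\,e_s-\sqrt{\frac{p-k}{p+1}}\,e_{s'} .$$

For fixed $(j,l)$, these are unit vectors with disjoint supports. Let $\Pi_{(j,l)}$ be the orthogonal projection onto their span, and let $\Pi_0=e_o\otimes e_o$. Define $\mathcal K(x,x')=\Pi_x\Pi_{x'}$, $y_0=e_o$, and $y_x=0$ for $x\ne0$. Assumption 2 holds.

The elements of $\mathcal H_{\mathcal K}$ are the functions $x\mapsto\Pi_xv$ with $v\in\mathcal Y$. If such a function vanishes, induction on the level shows that $v=0$. Its norm is therefore $\|v\|$, and we identify $\mathcal H_{\mathcal K}$ with $\mathcal Y$.

**The estimators.** Given $t\in\{1,2,3,4\}^p$, use the loss $\frac12\|u-y_x\|^2$ at $x=0$ and at the points $(j,t_j)$. Use the zero loss elsewhere. With $\mu=n\Lambda$, the estimator $v^t$ minimizes

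$$(v_o-1)^2+\sum_{j=1}^p\ \sum_{s:s_j=*}\langle g_{s,j,t_j},v\rangle^2+\mu\|v\|^2. \tag{15}$$

Call $s$ *compatible* if $s_j\in\{*,t_j\}$ for all $j$. No term of (15) couples a compatible word with an incompatible one, so $v^t$ vanishes on incompatible words.

Compatible words correspond to subsets of $\{1,\dots,p\}$, and the restriction of (15) to them is invariant under permutations of this set. By uniqueness, $v^t_s=\gamma_k\binom pk^{-1/2}$ on compatible words of level $k$, for some $\gamma\in\mathbb R^{p+1}$. The number of terms joining levels $k$ and $k+1$ is $\binom pk(p-k)=\binom p{k+1}(k+1)$. Hence (15) becomes

$$(\gamma_0-1)^2+\sum_{k=0}^{p-1}\nu_k(\gamma_k-\gamma_{k+1})^2+\mu\|\gamma\|^2,\qquad\nu_k=\frac{(k+1)(p-k)}{p+1}.$$

In particular $\gamma$ does not depend on $t$, and the projection of $v^t$ onto the words of level $p$ is $\gamma_pe_t$.

**The size of $\gamma_p$.** Let $H$ be the tridiagonal matrix of the middle sum:

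$$(H\gamma)_k=\nu_k(\gamma_k-\gamma_{k+1})+\nu_{k-1}(\gamma_k-\gamma_{k-1}),\qquad0\le k\le p.$$

The formula for $\nu_k$ gives $\nu_{-1}=\nu_p=0$, so this expression is valid at both ends. The matrix $H$ maps the sequence $(k^j)_k$ to a polynomial in $k$ of degree at most $j$, whose coefficient of $k^j$ is $j(j+1)/(p+1)$. Its eigenvalues are thus $j(j+1)/(p+1)$ for $0\le j\le p$. (It is the difference operator of the discrete Chebyshev polynomials.)

Let $\mathbf e=(1,0,\dots,0)^\top$. Then $(H+\mu I+\mathbf e\mathbf e^\top)\gamma=\mathbf e$. By the matrix determinant lemma, the determinant of this system is at most $(1+1/\mu)\det(H+\mu I)$. Also $\prod_{k<p}\nu_k=(p!)^2/(p+1)^p$. Cramer's rule now gives

$$\gamma_p=\frac{\prod_{k<p}\nu_k}{\det(H+\mu I+\mathbf e\mathbf e^\top)}\ge\frac1{(1+\mu)(p+1)}\prod_{j=1}^p\Big(1+\frac{\mu(p+1)}{j(j+1)}\Big)^{-1}.$$

Put $r=(p+1)\sqrt\Lambda$. Then $\mu(p+1)\le4r^2$ and $\mu\le4r$. Euler's product formula gives

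$$\prod_{j\ge1}\Big(1+\frac{4r^2}{j^2}\Big)=\frac{\sinh(2\pi r)}{2\pi r}\le\frac{e^{2\pi r}}{4\pi r}.$$

Using $1+4r\le8e^{r/2}$, $\pi/2>\sqrt2$ and $2\pi+\frac12<7$, we obtain

$$\gamma_p\ge\frac{4\pi\sqrt\Lambda}{1+4r}\,e^{-2\pi r}>\sqrt{2\Lambda}\,e^{-7r}.$$

**Counting dimensions.** The space $\{h_\alpha:\alpha\in V^n\}$ has dimension at most $n\dim V\le4^p/2$. The same bound holds for its projection $U$ onto the words of level $p$. Since

$$\sum_t\operatorname{dist}(e_t,U)^2=4^p-\dim U\ge4^p/2,$$

some $t$ satisfies $\operatorname{dist}(e_t,U)\ge1/\sqrt2$. For this $t$, every $h_\alpha$ with $\alpha\in V^n$ is at distance at least $\gamma_p/\sqrt2>\sqrt\Lambda e^{-7r}$ from $v^t$. ∎

The example can also be written with a single loss function $\ell(u,y)$. Add a coordinate on which the kernel vanishes, and give the outputs $y_x$, $x\ne0$, distinct values in $(0,1]$ on it. The estimators are unchanged, and the weight becomes a function of the output.

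#### A.5.3. Derivation of (6)

Let $\delta\le\Lambda\le10^{-4}$. In (i), take $\eta=1/2$. Then $m=O(\Lambda^{-1/2}\log(1/\delta))$ and $\log(1+mS)=O(m)$, with universal constants. This is the upper bound.

In (ii), take $p+1=\lfloor\log(1/\delta)/(14\sqrt\Lambda)\rfloor$, which is at least $16$. The error in (ii) then exceeds $\sqrt{\Lambda\delta}\ge\delta$. A $\delta$-dictionary of dimension at most $nN$ must therefore satisfy

$$N>\frac{4^p}{2(4p+1)^2}\ge2^{p+2}\ge\delta^{-(\log2)/(14\sqrt\Lambda)},$$

where the middle inequality holds for $p\ge15$. ∎

### A.6. Proof of Theorem 5

#### A.6.1. The upper bound

We use Zolotarev's bound (Beckermann & Townsend, 2017, Corollary 3.2, the estimate following it, and Theorem 3.3). For $\beta>1$ and $m\ge1$, there is a real rational function $r$, with numerator and denominator of degree at most $m$, such that

$$\frac{\sup_{[-\beta,-1]}|r|}{\inf_{[1,\beta]}|r|}\le4\exp\Big(-\frac{\pi^2m}{\log(4\beta)}\Big).$$

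Choose $\beta$ with $(1+\beta)^2/(4\beta)=1+1/\Lambda$, so that $4\beta\le24/\Lambda$. By equality of cross-ratios, a real Möbius map sends $[0,1]$ and $[-\infty,-\Lambda]$ onto these two intervals. After composition, we have a real rational function $r$ of degree at most $m$ with

$$\frac{\sup_{[0,1]}|r|}{\inf_{(-\infty,-\Lambda]}|r|}\le\zeta:=4\exp\Big(-\frac{\pi^2m}{\log(24/\Lambda)}\Big).$$

Let $q$ be its denominator in lowest terms. It has no zero in $[0,1]$.

The case $A=0$ is trivial. Otherwise, rescale so that $\|A\|=1$ and $k(x_i,x_i)\le1$, and set

$$V=\operatorname{span}\{A^jq(A)^{-1}y_i:\ 0\le j\le m,\ i\le n\}.$$

Then $V\supset\mathsf Y$ and $\dim V\le n(m+1)$.

Let $\varphi_t(\lambda)=\lambda/(1+t\lambda)$. Suppose that $t\in(0,1/\Lambda]$ and that $-1/t$ is not a pole of $r$. The factor $1-r(\lambda)/r(-1/t)$ cancels the pole of $\varphi_t$. Their product is therefore a polynomial of degree at most $m$ divided by $q$. It differs from $\varphi_t$ by at most $\zeta$ on $[0,1]$. By the spectral theorem and continuity in $t$,

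$$\operatorname{dist}(\varphi_t(A)z,V)\le\zeta\|z\|\qquad\text{for all }z\in\mathsf Y,\ t\in[0,1/\Lambda]. \tag{16}$$

Write $G=\widetilde K\otimes A$, where $\widetilde K=K^X/(\Lambda n)$ has norm at most $1/\Lambda$. Let $W=\operatorname{diag}(w_i)$ and $\tilde y=(c_iy_i)_i$, so that $\|\tilde y\|\le\sqrt n$. Equation (10) reads $\hat\alpha=\tilde y-WG\hat\alpha$, which gives

$$\hat u=G^{1/2}(I+G^{1/2}WG^{1/2})^{-1}G^{1/2}\tilde y .$$

Diagonalize $\widetilde K^{1/2}W\widetilde K^{1/2}=\sum_lt_lo_lo_l^\top$ in an orthonormal basis, with $t_l\in[0,1/\Lambda]$. Expand $\widetilde K^{1/2}\tilde y=\sum_lo_l\otimes z_l$. Then $z_l\in\mathsf Y$, $\sum_l\|z_l\|^2\le n/\Lambda$, and

$$\hat u=\widetilde K^{1/2}\sum_lo_l\otimes\varphi_{t_l}(A)z_l .$$

The matrix $\widetilde K^{1/2}$ preserves $V^n$, so (16) implies $\operatorname{dist}(\hat u,V^n)\le\zeta\sqrt n/\Lambda$. By Lemma 2, $\|\hat h_V-\hat h\|\le\sqrt2\,\zeta/\Lambda^2$. This is at most $\delta$ for $m=\lceil\pi^{-2}\log(24/\Lambda)\log(6/(\Lambda^2\delta))\rceil$. ∎

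#### A.6.2. The lower bound

Fix $n,N\ge1$. Put $\tau=\log(1/\Lambda)/N$ and $\lambda_j=e^{-j\tau}\in[\Lambda,1]$ for $0\le j\le N$. Let $\mathcal Y=(\mathbb R^{N+1})^n$ and $k\equiv1$. Let $A$ act as $D=\operatorname{diag}(\lambda_j)$ on each of the $n$ blocks. The output $y_i$ has all entries equal to $(N+1)^{-1/2}$ in block $i$, and vanishes elsewhere.

For $0\le l\le N$ and signs $s_i$, take $\ell_i(u)=\frac w2\|u-s_iy_i\|^2$ with $w=\Lambda/\lambda_l$. Assumptions 2 and 3 hold. The estimator is the constant function with value

$$u=\frac1nA(A+\lambda_lI)^{-1}\sum_is_iy_i .$$

Let $\dim V\le nN$. There is a unit vector $\xi=(\xi_1,\dots,\xi_n)\in\mathcal Y$ orthogonal to $AV$. Every $h_\alpha$ with $\alpha\in V^n$ takes its values in $AV$, so $\|h_\alpha-\hat h\|\ge|\langle\xi,u\rangle|$.

Define the matrix $C_{jl}=\lambda_j/(\lambda_j+\lambda_l)$, and let $s_{\min}(C)$ be its least singular value. Since $\sum_i\|C^\top\xi_i\|^2\ge s_{\min}(C)^2$, some $l$ satisfies $\sum_i(C^\top\xi_i)_l^2\ge s_{\min}(C)^2/(N+1)$. With this $l$ and suitable signs,

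$$\langle\xi,u\rangle=\frac1{n\sqrt{N+1}}\sum_i|(C^\top\xi_i)_l|\ge\frac{s_{\min}(C)}{n(N+1)}. \tag{17}$$

Now $C=\frac12D^{1/2}TD^{-1/2}$, where $T_{jl}=\operatorname{sech}((j-l)\tau/2)$ is a symmetric Toeplitz matrix. By Poisson summation, its symbol at $\phi\in[-\pi,\pi]$ is

$$\sum_{j\in\mathbb Z}\operatorname{sech}(j\tau/2)\,e^{-\mathrm ij\phi}=\frac{2\pi}\tau\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(\phi+2\pi j)}\tau\ge\frac{2\pi}\tau e^{-\pi^2/\tau}.$$

The least eigenvalue of $T$ is at least the minimum of the symbol. Therefore $s_{\min}(C)\ge\pi\sqrt\Lambda\,\tau^{-1}e^{-\pi^2/\tau}$.

Insert this in (17), and use $N/(N+1)\ge1/2$ and $\sqrt\Lambda\log(1/\Lambda)\le2/e<\pi/2$. For all $\alpha\in V^n$,

$$\|h_\alpha-\hat h\|\ge\frac\Lambda n\exp\Big(-\frac{\pi^2N}{\log(1/\Lambda)}\Big).$$

If $V$ is a $\delta$-dictionary, it follows that $N\ge\pi^{-2}\log(1/\Lambda)\log(\Lambda/(n\delta))$. Taking $n=1$ gives the lower bound in (7). ∎

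### A.7. Proof of Theorem 6

We have $\ell_i^\star(-\alpha_i)=f_i^\star(\|\alpha_i\|)-\langle\alpha_i,y_i\rangle$, and $f_i^\star$ is convex and nondecreasing. Apply Lemma 1 with $\mathsf E=\{0\}$, $\mathsf F=\mathcal Y$, $z=y$ and $L_i(0,\sigma)=f_i^\star(\sigma)$. Then $J=\mathcal D$, and $\Phi$ is the objective of (8). The linear system in the theorem is the first order condition for the infimum defining $\Phi$. With Theorem 1, this proves everything except the last assertion.

Suppose that $f_i'(0)=0$. Then $f_i^\star(\sigma)>f_i^\star(0)$ for all $\sigma>0$, so by convexity $f_i^\star$ is strictly increasing on its domain in $\mathbb R_+$. The dual minimizer $b^\circ$ of Lemma 1 therefore satisfies $\|b_i^\circ\|=\sigma_i$.

If $\sigma_i>0$ and $\rho_i=0$, the linear system gives $\hat h(x_i)=y_i$. Then $-b_i^\circ\in\partial\ell_i(y_i)=\{0\}$, a contradiction. Hence all $\rho_i/\sigma_i$ lie in $(0,\infty]$, and the system has the unique solution $(G+\operatorname{diag}(\rho/\sigma))^{-1}y$. ∎
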